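\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pk}{\mathcal{P}_{\rm kn}}
\newcommand{\Pu}{\mathcal{P}_{\rm un}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\T}{^{\intercal}}

\title{Minimax Sample Complexity of Data-Driven Density Steering\\ for Stable, Uniformly Controllable Linear Systems}
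\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data is needed to steer an unknown $n$-dimensional linear system with Gaussian noise to a prescribed density.
A controller is designed from one trajectory of length $T$ and then runs for $N$ steps.
Its error is the total variation distance between the target and the terminal law that it produces on the true system.
We consider uniformly stable systems that are uniformly controllable in a bounded number of steps, Gaussian or Gaussian-mixture targets that are reachable with a margin, and horizons between a constant and $n^{1-\beta}$, for any fixed $\beta\in(0,1)$.
In this setting we determine the order of the minimax sample complexity at fixed accuracy, over all nonlinear, adaptive and randomized controllers.
If the noise covariance is known and the signal power per state is bounded, it is $n^{3/2}$.
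This lies strictly between the $n$ samples that estimate the system in spectral norm and the $n^2$ samples needed to learn a Gaussian density.
It is attained by a dithered affine controller whose terminal law is insensitive, to first order, to every error in the system matrices.
Without the power bound, the sample complexity is $n^2/(N+\sqrt n)$.
If the noise covariance is unknown, it is $n^2$.
Lastly, an example shows that $n^2$ samples can also be necessary when the control effort must stay close to its model-based optimum.
\end{abstract}

\section{Introduction}

A controller for a stochastic system shapes a probability law, and in many applications this law is itself the specification.
Covariance control \cite{HS87} and its finite-horizon form, covariance steering \cite{CGP16,LRT22}, show how to meet such a specification exactly when the system is linear and known.

More recent work replaces the model by data.
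Pilipovsky and Tsiotras treated noise-free data in \cite{PT23a} and noisy data in \cite{PT23b}.
Their DUST framework \cite{DUST} poses the data-driven density steering (DD-DS) problem: given one noisy trajectory of an unknown system, find a controller that brings the state to a prescribed Gaussian law.
The robust designs in \cite{DUST} solve a relaxation, in which the terminal mean lies in a polytope and the terminal covariance lies below the target covariance.
Related work addresses random constant parameters \cite{KT23}, output feedback \cite{MT26}, and data-driven minimum-energy control with finite-sample guarantees \cite{SK26}.
Statistical limits have been studied for identification \cite{SMTJR18,SR19}, the linear-quadratic regulator \cite{MTR19,SF20}, and data-driven control as a decision problem \cite{He26}.
To our knowledge, it has remained open how much data \emph{any} method needs in order to produce the prescribed density.

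There is a natural guess.
From $T$ samples, the matrices of an $n$-dimensional system can be estimated to within $\alpha\asymp\sqrt{n/T}$ in spectral norm.
A controller designed for the estimate will typically miss the terminal covariance by order $\alpha$, and the terminal density by order $\sqrt n\,\alpha$ in total variation.
This suggests $T\asymp n^2$, which is also the number of samples needed to learn a Gaussian density \cite{DMR20}.

In this paper we show that the guess is correct when the noise covariance is unknown, and wrong when it is known.
We work with uniformly stable and controllable systems and with targets that are reachable with a margin (Section~\ref{sec:problem}).
Using three simple maneuvers (Section~\ref{sec:prim}), a controller can cancel the whole first-order effect of the model error on the terminal law (Section~\ref{sec:insens}).
The error that remains is of order $\sqrt n\,\alpha^2=n^{3/2}/T$.
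It can be reduced further with about $n^2/T$ large online probes (Section~\ref{sec:probe}).
With fewer steps, or with less energy than order $n^2$, no controller can reduce it (Section~\ref{sec:lower}).
Section~\ref{sec:example} shows that the savings in data can have an unavoidable price in control effort.

Several of our tools have precedents.
Cancelling a first-order sensitivity is the idea behind desensitized optimal control \cite{SK96} and composite pulses \cite{Lev86}, and correcting a maneuver by a trial run goes back to iterative learning control \cite{AKM84}.
Subtracting an estimated covariance from injected noise is known in stochastic gradient sampling as covariance correction, and was analyzed in \cite{DNR23}.
Conditioning a Gaussian or Wishart matrix on adaptively chosen observations is a standard technique \cite{Bol14,Che23}.
That generating samples can be easier than learning their law is also the theme of sample amplification \cite{AGSV20}.

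\subsection*{Contributions}

For the class of systems and targets in Section~\ref{sec:problem}, and horizons $N$ between a constant and a small multiple of $n$, we prove the following.
\begin{enumerate}
\item With known noise covariance, bounded power, and $T$ between constant multiples of $n$ and $n^2$, the minimax error is of order $\min\{1,n^{3/2}/T\}$.
The upper bound needs only a constant number of active control steps.
The lower bound covers all causal controllers and holds near every system that satisfies our assumptions.
\item Without the power bound, the sample complexity is of order $n^2/(N+\sqrt n)$ for $N\le n^{1-\beta}$, with $\beta>0$ fixed.
\item With unknown noise covariance and $T\le n^3$, the minimax error is of order $\min\{1,n/\sqrt T\}$, with or without the power bound.
\item On an explicit fixed-horizon example, a control effort within $o(n)$ of the model-based optimum requires order $n^2$ samples, even with known noise covariance.
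\end{enumerate}

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $[a;b]$ for vertical stacking.
The subscript $+$ denotes the positive part of a number or a symmetric matrix, and $\dagger$ denotes the pseudoinverse.
The density of $\N(0,\Sigma)$ is $\phi_\Sigma$, and $\TV$ is the total variation distance.
An integer $\nu\ge1$ and a number $M\ge2$ are fixed throughout.
The letters $c,C$ denote positive constants that depend only on $(\nu,M)$ and may change from line to line.
We write $a\asymp b$ if $cb\le a\le Cb$, and we always assume $n\ge C$.
We use standard Gaussian concentration and net arguments \cite{Ver18}, and the following consequence of Pinsker's inequality:
\begin{equation}\label{eq:pinsker}
\TV\big(\N(\mu',\Sigma'),\N(\mu,\Sigma)\big)\le C\big(\|\mu'-\mu\|+\|\Sigma'-\Sigma\|_{\rm F}\big)\qquad\text{if }\Sigma\succeq cI.
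\end{equation}

\section{Problem Formulation}\label{sec:problem}

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+\xi_k=\Theta z_k+\xi_k,\qquad \Theta\triangleq[B\ \ A],\quad z_k\triangleq[u_k;x_k],
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and $m\le Mn$.
The noise is $\xi_k=W^{1/2}w_k$, where the $w_k\sim\N(0,I_n)$ are independent.
We call $(\Theta,W)$ the \emph{plant}.
The initial state is independent of the noise.
Its law and the target law are the given convolutions
\[
\P_i=\pi_i*\N(0,\Sigma_i),\qquad \P_f=\pi_f*\N(0,\Sigma_f),
\]
where $\Sigma_i,\Sigma_f\preceq MI$ and $\pi_i,\pi_f$ are arbitrary probability measures on the ball of radius $M\sqrt n$.
Point masses $\pi_i,\pi_f$ give the Gaussian boundary conditions of \cite{DUST}.

Let $\cC_j\triangleq[B\ \ AB\ \cdots\ A^{j-1}B]$, with $\cC_0$ empty.

\begin{defn}\label{def:reg}
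A plant is \emph{$M$-regular} if
\begin{itemize}
\item[(a)] $\|\Theta\|\le M$, $\ \sum_{k\ge0}\|A^k\|\le M$, and $M^{-1}I\preceq W\preceq MI$;
\item[(b)] $\cC_\nu\cC_\nu\T\succeq M^{-1}I$;
\item[(c)] there are matrices $F_j\in\R^{jm\times n}$ with $\|F_j\|\le M$ such that
\[
\sum_{j=0}^{\nu-1}H_jWH_j\T\preceq\Sigma_f-M^{-1}I,\qquad H_j\triangleq A^j+\cC_jF_j .
\]
\end{itemize}
\end{defn}

\begin{rem}\label{rem:reg}
Condition (c) is strict feasibility of the model-based problem.
Indeed, suppose a causal square-integrable control achieves $\Cov(x_N)=\Sigma_f$ with $N\ge\nu$.
Regressing $x_N$ on the last $\nu$ disturbances gives (c), apart from the margin and the bound on $F_j$.
Regularity also survives perturbations.
A plant within spectral distance $c$ of an $M$-regular plant is $2M$-regular, with the same $F_j$.
For (a), use $\sum_k\|(A+E)^k\|\le M/(1-M\|E\|)$.
\end{rem}

The dataset $\D$ is one trajectory of \eqref{eq:sys} of length $T$, started at zero and driven by independent $\N(0,I_m)$ inputs.
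A \emph{design} is a measurable rule that turns $\D$ into a causal policy for a new run of $N$ steps.
The input $u_k$ may be any function of $\D$, of $x_0,\dots,x_k$, and of a random seed drawn for that run.
The steering error is
\begin{equation}\label{eq:err}
\err\triangleq\TV\big(\mathrm{Law}(x_N\mid\D),\,\P_f\big).
\end{equation}
As in \cite{DUST}, the dataset is held fixed.
The law in \eqref{eq:err} is the one observed when the designed controller is run many times on the true plant.
A small error means that every terminal event has nearly its prescribed probability.

A design has \emph{energy} $\cE\in(0,\infty]$ on a class $\mathcal P$ if $\P(\sum_{k<N}\|z_k\|^2>\cE)\le1/n$ for every plant in $\mathcal P$.
The noise alone contributes order $nN$, so we refer to $\cE=CnN$ as \emph{bounded power}.

We assume that an $M$-regular plant $(\Theta_0,W_0)$ exists, and fix any one.
Let $\Pu$ be the class of all $2M$-regular plants (unknown noise covariance).
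Let $\Pk\subset\Pu$ consist of those with $W=W_0$ (known noise covariance).

\begin{prob}[Minimax DD-DS]
For $\mathcal P\in\{\Pk,\Pu\}$, determine
\[
\cR(\mathcal P)\triangleq\inf_{\text{designs of energy }\cE}\ \sup_{(\Theta,W)\in\mathcal P}\ \E[\err],
\]
and the sample complexity $T^\star$, defined as the least $T$ for which $\cR(\mathcal P)\le\varepsilon$.
\end{prob}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $N_0\triangleq2\nu(\nu+1)$.
Suppose $N_0\le N\le cn$, $T\ge Cn$ and $CnN\le\cE\le\infty$.
\begin{itemize}
\item[i)] If $T\le cn^2$ and $\min\{NT,\cE\}\le cn^2$, then $\cR(\Pk)\asymp\min\{1,n^{3/2}/T\}$.
\item[ii)] If $\cE=\infty$, $T\le n^2$ and $NT\ge Cn^2\big(\log n/\log(T/n)\big)^2$, then $\cR(\Pk)\le Cn/T$.
\item[iii)] If $T\le n^3$, then $\cR(\Pu)\asymp\min\{1,n/\sqrt T\}$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:main}
Fix $\varepsilon\in(0,1/2]$ and $\beta\in(0,1)$.
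For $n$ large and $N_0\le N\le n^{1-\beta}$, the sample complexity has the following order, with constants depending only on $(\nu,M,\varepsilon,\beta)$.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
 & Bounded power & Unlimited energy\\
\midrule
Known noise covariance & $n^{3/2}$ & $n^2/(N+\sqrt n)$\\
Unknown noise covariance & $n^2$ & $n^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
Both statements follow from Theorems~\ref{thm:insens}--\ref{thm:lowerW} below. See Appendix~\ref{app:main}.
\end{proof}

\section{Data-Driven Control Primitives}\label{sec:prim}

Let $U_{0,T}$, $X_{0,T}$, $X_{1,T}$ and $\Xi_{0,T}$ have as columns the inputs, states, successor states and disturbances of the experiment.
Let $\cS\triangleq[U_{0,T};X_{0,T}]$.
We use the same estimates as \cite{DUST},
\[
\hat\Theta=[\hat B\ \ \hat A]\triangleq X_{1,T}\cS^\dagger,\qquad \hat W\triangleq T^{-1}X_{1,T}(I-\cS^\dagger\cS)X_{1,T}\T,
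\]
and we set $\hat W=W$ when $W$ is known.
Write $\Delta\triangleq\Theta-\hat\Theta$.
The chi-square error radius of \cite{DUST} is derived by treating $\cS^\dagger\cS$ as independent of the noise, so we use the following standard bound instead (compare \cite{SMTJR18,SR19}).

\begin{lem}\label{lem:id}
If the plant is $2M$-regular and $T\ge Cn$, then with probability at least $1-e^{-n}$,
\[
cTI\preceq\cS\cS\T\preceq CTI,\qquad \|\Delta\|+\|W-\hat W\|\le C\sqrt{n/T}.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:id}.\end{proof}

In Sections~\ref{sec:prim}--\ref{sec:probe} we fix a $2M$-regular plant and a dataset for which
\begin{equation}\label{eq:alpha}
\max\{\|\Delta\|,\|W-\hat W\|\}\le\alpha\le c .
\end{equation}
The estimated plant is then $4M$-regular.
(On datasets where it is not, our designs apply zero input.)
The controller finds matrices $F_j$ satisfying Definition~\ref{def:reg}(c) for the estimate, which is a semidefinite feasibility problem.
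With $\hat H_j\triangleq\hat A^j+\hat\cC_jF_j$, $\gamma^2\triangleq8M^2$ and $\lambda\triangleq1/(8M)$, define
\begin{equation}\label{eq:Gamma}
V\triangleq\sum_{j<\nu}\hat H_j\hat W\hat H_j\T,\qquad \Gamma\triangleq\big(\Sigma_f-(1+\gamma^{-2})V\big)^{1/2}.
\end{equation}
Since $V\preceq\Sigma_f-2\lambda I$ and $\gamma^{-2}V\preceq\lambda I$, we have $\Gamma^2\succeq\lambda I$.

At time $k+1$ the controller knows the residual
\begin{equation}\label{eq:res}
e_k\triangleq x_{k+1}-\hat\Theta z_k=\xi_k+\Delta z_k .
\end{equation}
Our policies are composed of three maneuvers, described here for a starting time $s$.

\smallskip\noindent
$\mathsf{move}(b)$ applies $[u_{s+\nu-1};\dots;u_s]=\hat\cC_\nu^\dagger(b-\hat A^\nu x_s)$.
By \eqref{eq:res},
\begin{equation}\label{eq:move}
x_{s+\nu}=b+\sum_{j<\nu}\hat A^je_{s+\nu-1-j}.
\end{equation}
$\mathsf{land}(b)$ does the same and, for each $j$, adds $F_je_{s+\nu-1-j}$ to the last $j$ inputs $[u_{s+\nu-1};\dots;u_{s+\nu-j}]$.
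This is causal, and gives
\begin{equation}\label{eq:land}
x_{s+\nu}=b+\sum_{j<\nu}\hat H_je_{s+\nu-1-j}.
\end{equation}
$\mathsf{probe}(p)$, for $p=[p^u;p^x]\in\R^{m+n}$, performs $\mathsf{move}(p^x)$, applies $p^u$ at the \emph{probe time} $t=s+\nu$, and then performs $\mathsf{move}(0)$.
It lasts $2\nu+1$ steps, and
\begin{equation}\label{eq:probe}
z_t=p+\Big[0;\ \sum_{j<\nu}\hat A^je_{t-1-j}\Big].
\end{equation}

\section{Insensitive DD-DS}\label{sec:insens}

By \eqref{eq:res} and \eqref{eq:land}, a final landing passes the model error to $x_N$ through the terms $\hat H_j\Delta z_{k_j}$, where $k_j\triangleq N-1-j$.
They cannot be cancelled along each path, because $z_{k_j}$ contains noise that arrives too late.
However, their first-order effect on the \emph{law} of $x_N$ depends only on the conditional mean of $z_{k_j}$ given $x_N$.
This conditional mean can be rehearsed in advance.

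\medskip\noindent\textbf{Design I.}
Draw $\mu\sim\pi_f$ and $g\sim\N(0,I_n)$ independently, and apply zero input until time $N-N_0$.
For $j=0,\dots,\nu-1$, perform $\mathsf{probe}(p_j)$, and let $t_j$ be its probe time.
Then perform
\[
\mathsf{land}\Big(\mu+\Gamma g-\gamma^{-1}\sum_{j<\nu}\hat H_je_{t_j}\Big).
\]

For any choice of the probes, \eqref{eq:res} and \eqref{eq:land} give
\begin{align}
x_N&=x_N^0+\sum_{j<\nu}\hat H_j\Delta\,(z_{k_j}-\gamma^{-1}z_{t_j}),\label{eq:xN}\\
x_N^0&=\mu+\Gamma g+\sum_{j<\nu}\hat H_j(\xi_{k_j}-\gamma^{-1}\xi_{t_j}).\label{eq:xN0}
\end{align}
Here the superscript $0$ marks the signals obtained by setting $\Delta=0$ during the last $N_0$ steps.
The landing follows a $\mathsf{move}(0)$.
By \eqref{eq:move}, $z^0_{k_j}$ is therefore a known linear function of $\mu$, $g$ and the noise, and does not depend on the probes or on $x_{N-N_0}$.
We may thus define
\begin{equation}\label{eq:pj}
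p_j\triangleq\gamma\Big(\E[z^0_{k_j}\mid\mu]+\widehat{\Cov}(z^0_{k_j},x^0_N\mid\mu)\,\Gamma^{-1}g\Big),
\end{equation}
where $\widehat{\Cov}$ is the covariance computed with $\hat W$ in place of $W$.
The resulting policy is linear in the state history, $\mu$ and $g$, with gains bounded independently of $n$.

\begin{thm}\label{thm:insens}
If \eqref{eq:alpha} holds and $N_0\le N\le n$, then Design~I satisfies
\[
\err\le C\big(\sqrt n\,\alpha^2+\|W-\hat W\|_{\rm F}\big).
\]
Moreover, $\sum_{k<N}\|z_k\|^2\le CnN$ with probability at least $1-e^{-cn}$.
\end{thm}
\begin{proof}See Appendix~\ref{app:insens}.\end{proof}

The bound holds simultaneously for all $\|\Delta\|\le\alpha$, although $\nu$ probes are far too few to estimate $\Delta$.

\section{DD-DS with Online Probing}\label{sec:probe}

We now let $W$ be known and $n^{-1/2}\le\alpha\le c$, and remove the second-order error as well.
Set $q\triangleq\lceil20\log n/\log(1/\alpha)\rceil$, so that $\alpha^{q/2}\le n^{-10}$ and $q\le C\log n$.

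\subsection{Multiplying by the Model Error}

For $v\in\R^{m+n}$, define $\mathsf{query}(v)$ as follows.
Set $r_0=n^5v$.
For $l=0,\dots,q-1$, perform $\mathsf{probe}(r_l)$, record the values $z^{(l)},e^{(l)}$ at the probe time, and set $r_{l+1}=r_l-z^{(l)}$.
Return $n^{-5}\sum_le^{(l)}$.

\begin{lem}\label{lem:query}
Suppose that $\|v\|\le n^2$, that the state has norm at most $n$ when the query starts, and that $\|w_k\|\le2\sqrt n$ during the query.
Then the output is within $n^{-4}$ of $\Delta v$, and the final state has norm at most $n$.
\end{lem}
\begin{proof}See Appendix~\ref{app:query}.\end{proof}

\subsection{Subtracting an Unknown Covariance}

Queries give products with $\Delta$, but not with $\Delta\T$.
They let the controller sample a vector whose covariance $R$ is, for instance, $\Delta\Delta\T$.
Our task is to \emph{subtract} $R$ from the terminal covariance.
The next lemma does this with a sample covariance $\hat R$.
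It applies even when $\hat R$ has low rank and is a poor estimate of $R$.

\begin{lem}\label{lem:sub}
Let $\Sigma\succeq\lambda I$.
Let $y_i=U\sigma_i$ for $i=1,\dots,J$, where $U$ is a fixed matrix and the $\sigma_i$ are independent vectors of independent uniform signs.
Assume that $\|y_i\|^2\le\lambda J/4$ always.
Put $R=UU\T$ and $\hat R=J^{-1}\sum_iy_iy_i\T$.
Suppose that, given $y_1,\dots,y_J$, a random vector $x$ has law $\N(0,\Sigma+R-\hat R)$ whenever $\|\hat R\|\le\lambda/2$.
Then
\[
\TV\big(\mathrm{Law}(x),\N(0,\Sigma)\big)\le\frac{C\tr(R^2)}{\lambda^2J}+\P\big(\|\hat R\|>\lambda/2\big).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:sub}.\end{proof}

\subsection{Controller Design}

Let $\mathcal H\triangleq[\hat H_0W^{1/2}\ \cdots\ \hat H_{\nu-1}W^{1/2}]$, so that $\mathcal H\mathcal H\T=V$.
By \eqref{eq:land}, one $\mathsf{land}(b)$ from state $x$, with normalized noise $w\in\R^{n\nu}$ stacked in reverse time order, ends at
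\begin{equation}\label{eq:block}
b+\mathcal Hw+E_1x+E_2b+E_3w,\qquad \|E_i\|\le C\alpha\le\sqrt\alpha .
\end{equation}
The matrices $E_i$ depend on $\Delta$ and are unknown to the controller.
The \emph{final stage} consists of $q-1$ copies of $\mathsf{land}(0)$ followed by $\mathsf{land}(b)$.
Started at $x$, with normalized noise $w\in\R^{n\nu q}$, it ends at
\begin{equation}\label{eq:final}
x_N=(I+E_2)b+E_1^qx+(L_0+L_1)w,
\end{equation}
where
\[
L_0\triangleq[\mathcal H\ \ 0\ \cdots\ 0],\qquad L_1\triangleq\big[E_3\ \ E_1(\mathcal H+E_3)\ \cdots\ E_1^{q-1}(\mathcal H+E_3)\big].
\]
The design rests on the identity
\begin{equation}\label{eq:mirror}
(L_0+L_1)(L_0+L_1)\T+(\gamma^{-1}L_0-\gamma L_1)(\gamma^{-1}L_0-\gamma L_1)\T=(1+\gamma^{-2})V+UU\T,
\end{equation}
where $U\triangleq(1+\gamma^2)^{1/2}L_1$.
Define $R$ and $\hat R$ from this $U$ as in Lemma~\ref{lem:sub}, with $J\triangleq\lceil C_1n\alpha^2\rceil$ for a large constant $C_1$.
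For independent $\mu\sim\pi_f$ and standard Gaussian vectors $g_1,g_2$, let
\begin{equation}\label{eq:aim}
a\triangleq\mu+(\gamma^{-1}L_0-\gamma L_1)g_1+(\Gamma^2-\hat R)_+^{1/2}g_2 .
\end{equation}

\noindent\textbf{Design II.}
The controller can simulate a landing by replacing each of its $\nu$ products $\Delta z$ with $\mathsf{query}(z)$.
It applies zero input until just enough time remains for the following steps.
\begin{enumerate}
\item Simulate the final stage $J+1$ times with $x=b=0$, to approximate $L_1g_1,L_1\sigma_1,\dots,L_1\sigma_J$. Insert these values in \eqref{eq:aim} to obtain $\tilde a$.
\item Starting from $b=\tilde a$, repeat $b\leftarrow\tilde a-E_2b$ for $q$ rounds. Approximate $E_2b$ by simulating one landing with $x=0$ and $w=0$.
\item Run the final stage with this $b$.
\end{enumerate}

\begin{thm}\label{thm:probe}
Let $W$ be known, let \eqref{eq:alpha} hold with $\alpha\ge n^{-1/2}$, and let $Cn\alpha^2q^2\le N\le n$.
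Then Design~II satisfies $\err\le C\alpha^2$.
\end{thm}
\begin{proof}See Appendix~\ref{app:probe}.\end{proof}

\section{Lower Bounds}\label{sec:lower}

If a controller steers all plants to the same law, then its terminal state is independent of the plant.
We draw the plant at random and exhibit a statistic that detects dependence, whatever the controller does.

The mechanism is as follows.
The disturbance $\xi_{N-2}$ pushes the state in a direction that the run has not yet visited.
In the last step the model error acts on that direction, and the controller has no time to respond.
As a result, $x_N$ leans slightly toward the leading left singular directions of the model error.
Earlier observations can offset this tendency, but each offsets only a bounded amount, however large the probe.

\begin{thm}\label{thm:lower}
Let $2\le N\le cn$, $T\ge Cn$ and $\kappa\triangleq\min\{N,\cE/T\}$.
Then
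\[
\cR(\Pk)\ge1-\frac{C(\sqrt n+\kappa)T}{n^2}.
\]
If also $(1+\kappa)T\le cn^2$, then $\cR(\Pk)\ge c\min\{1,n^{3/2}/T\}$.
Both bounds remain true if the designer is told $B=B_0$ and $\|A-A_0\|\le C\sqrt{n/T}$, where $\Theta_0=[B_0\ \ A_0]$.
\end{thm}

\begin{thm}\label{thm:lowerW}
Let $1\le N\le cn$, $Cn\le T\le n^3$ and $\cE=\infty$.
Then
\[
\cR(\Pu)\ge1-\frac{C(\sqrt T+N)}{n}\qquad\text{and}\qquad\cR(\Pu)\ge c\min\{1,n/\sqrt T\}.
\]
Both bounds remain true if the designer is told $\Theta=\Theta_0$ and $\|W-W_0\|\le C\sqrt{n/T}$.
\end{thm}

\begin{proof}The proofs of both theorems are in Appendix~\ref{app:lower}.\end{proof}

\section{Example: The Price in Control Effort}\label{sec:example}

Design~I uses effort of order $n$ even when a model-based controller would need far less.
The following example shows that this can be unavoidable.
Take
\begin{equation}\label{eq:example}
B=W=I_n,\qquad \P_i=\P_f=\N(0,\tfrac43I_n),\qquad \|A-\tfrac12I_n\|\le3\sqrt{n/T}.
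\end{equation}
The central plant $A_0=\frac12I$ is $3$-regular with $\nu=1$.
If $A$ is known, the feedback $u_k=(A_0-A)x_k$ reaches the target exactly, with effort $\E\sum_{k<N}\|u_k\|^2\le12Nn^2/T$.

\begin{thm}\label{thm:cost}
For each fixed $N\ge1$ there are constants $c_N,C_N>0$ with the following property.
If $n\ge C_N$ and $C_Nn\le T\le c_Nn^2$, then every design with $\E[\err]\le1/2$ on all plants in \eqref{eq:example} has $\E\sum_{k<N}\|u_k\|^2\ge c_Nn$ on at least one of them.
\end{thm}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

Thus, for fixed $N\ge4$ and $n^{3/2}\ll T\ll n^2$, the target can be reached with vanishing error, but the worst-case effort must exceed the model-based effort by a factor of order at least $T/n$.

\section{Discussion and Open Problems}

Knowing the noise covariance reduces the data requirement by a factor $\sqrt n$ at bounded power.
Partial knowledge can suffice, because Theorem~\ref{thm:insens} accepts any estimate $\hat W$ satisfying \eqref{eq:alpha} and depends on it only through $\|W-\hat W\|_{\rm F}$.

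Design~II uses probes whose amplitude is a large power of $n$.
Its purpose is to show that Theorem~\ref{thm:lower} is sharp.
Some large signals are necessary, since Theorem~\ref{thm:main}\,i) shows that beating the $n^{3/2}$ law takes energy of order at least $n^2$.
We do not know whether that much energy suffices.

Our bounds leave two gaps.
For horizons between $n^{1-\beta}$ and $cn$ at unlimited energy, the upper and lower bounds on the sample complexity differ by a factor of up to $\log^2n$.
We also have no matching lower bound on the error in Theorem~\ref{thm:main}\,ii).

The constants depend on the controllability index $\nu$, so the results concern systems whose number of inputs is proportional to $n$.
Systems with few inputs, non-Gaussian noise, and chance constraints along the trajectory remain open.
It would also be useful to know the least quadratic cost among insensitive controllers, for which Design~I gives only an upper bound.

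\section{Conclusion}

For stable, uniformly controllable systems, strictly feasible targets and horizons $N_0\le N\le n^{1-\beta}$, we have determined the order of the data needed for density steering.
It is $n^2$ when the noise covariance is unknown.
When the noise covariance is known, it is $n^{3/2}$ at bounded power and $n^2/(N+\sqrt n)$ at unlimited energy.
Explicit controllers attain these orders, and no causal controller improves on them.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}

Let $\zeta_t\triangleq[u_t;x_t;\xi_t]$ along the experiment, and let $\Omega\triangleq\sum_{t<T}\zeta_t\zeta_t\T$.
For a unit vector $v$, the vector $(v\T\zeta_t)_{t<T}$ is centered Gaussian.
Its covariance has norm at most $C$, by $\sum_k\|A^k\|\le2M$ and Young's convolution inequality.
Bernstein's inequality then gives $|v\T(\Omega-\E\Omega)v|\le C(\sqrt{Ts}+s)$ with probability at least $1-2e^{-s}$.
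Take $s=Cn$ and a union bound over a $1/4$-net of size $9^{m+2n}$.
With probability at least $1-e^{-n}$,
\[
\|\Omega-\E\Omega\|\le C\sqrt{nT}.
\]
The matrix $\E\Omega$ is block diagonal.
Its blocks are $TI$, a matrix between $(T-1)W$ and $CTI$, and $TW$.
For $T\ge Cn$ this gives the bounds on $\cS\cS\T$, together with $\|\Xi_{0,T}\cS\T\|\le C\sqrt{nT}$ and $\|\Xi_{0,T}\Xi_{0,T}\T-TW\|\le C\sqrt{nT}$.
The lemma follows from
\[
\Delta=-\Xi_{0,T}\cS\T(\cS\cS\T)^{-1},\qquad T\hat W=\Xi_{0,T}\Xi_{0,T}\T-\Delta\cS\cS\T\Delta\T. \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:insens}}\label{app:insens}

Write $\bar x\triangleq x_{N-N_0}$, and condition on $(\bar x,\mu)$.
Let $\omega$ stack $g$ and the last $N_0$ vectors $w_k$.
It is a standard Gaussian vector, independent of $(\bar x,\mu)$.

\emph{Expansion.}
Let $z$ stack the last $N_0$ vectors $z_k$.
Since $x_{k+1}=\hat\Theta z_k+e_k$, the vector $z$ is a linear function of $\bar x,\mu,g$ and the residuals.
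Its coefficients do not involve $\Delta$ and have norm at most $C$.
By \eqref{eq:res}, $z=z^0+\Phi(I\otimes\Delta)z$ for a matrix $\Phi$ with $\|\Phi\|\le C$.
For $\alpha\le c$, it follows that $z-z^0$ is a linear function of $(\bar x,\mu,\omega)$ of norm at most $C\alpha$.
Hence \eqref{eq:xN} becomes
\begin{equation}\label{eq:expand}
x_N=x_N^0+\sum_{j<\nu}\hat H_j\Delta\,d_j+\varrho,\qquad d_j\triangleq z^0_{k_j}-\gamma^{-1}z^0_{t_j},
\end{equation}
where $\varrho$ is a linear function of $(\bar x,\mu,\omega)$ of norm at most $C\alpha^2$.

\emph{Cancellation.}
By \eqref{eq:probe}, $z^0_{t_j}-p_j$ is a linear function of the noise during the first move of probe $j$.
That noise does not appear in \eqref{eq:xN0}.
Also, $\widehat\Cov(g,x_N^0)=\Gamma$.
The choice \eqref{eq:pj} therefore gives
\[
\E d_j=0,\qquad \widehat\Cov(d_j,x_N^0)=0 .
\]
By \eqref{eq:Gamma}, $\widehat\Cov(x_N^0)=\Sigma_f$.
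Replacing $\hat W$ by $W$ changes each of these covariances by a bounded number of terms $P(W-\hat W)P'$ with $\|P\|,\|P'\|\le C$.
Thus
\[
\|\Cov(d_j,x_N^0)\|\le C\alpha,\qquad\|\Cov(x_N^0)-\Sigma_f\|_{\rm F}\le C\|W-\hat W\|_{\rm F}.
\]

\emph{Conclusion.}
By \eqref{eq:expand}, $x_N$ is conditionally Gaussian, with
\[
\|\E x_N-\mu\|\le C\alpha^2(\|\bar x\|+\|\mu\|),\qquad \|\Cov(x_N)-\Cov(x_N^0)\|\le C\alpha^2 .
\]
The last difference has Frobenius norm at most $C\sqrt n\,\alpha^2$.
Use \eqref{eq:pinsker} to compare with $\N(\mu,\Sigma_f)$, and average over $(\bar x,\mu)$.
We have $\|\mu\|\le M\sqrt n$, and stability gives $\E\|\bar x\|\le C\sqrt n$.
This proves the error bound.

With probability at least $1-e^{-cn}$, the vectors $x_0$, $g$ and $w_0,\dots,w_{N-1}$ all have norm at most $C\sqrt n$.
Then so does every $z_k$, which proves the energy bound. \qed

\section{Proof of Lemma~\ref{lem:query}}\label{app:query}

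Let $s_l$ be $\|r_l\|$ plus the norm of the state after $l$ probes.
During the next probe, $\|z_k\|\le C(s_l+\sqrt n)$, so $\|e_k\|\le C(\alpha s_l+\sqrt n)$.
By \eqref{eq:probe} and \eqref{eq:move}, both $r_{l+1}$ and the state after that probe are bounded linear functions of these residuals alone.
Hence, for $\alpha\le c$,
\[
s_{l+1}\le\sqrt\alpha\,s_l+C\sqrt n .
\]
Since $s_0\le2n^7$, we obtain $s_q\le C\sqrt n\le n$.
Finally, $\sum_lz^{(l)}=n^5v-r_q$.
By \eqref{eq:res}, the output therefore differs from $\Delta v$ by at most $n^{-5}(\alpha\|r_q\|+Cq\sqrt n)\le n^{-4}$. \qed

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

By scaling, assume $\lambda=1$.
We first show that, for every fixed $S\succeq I/2$,
\begin{equation}\label{eq:onestep}
\big\|\E\phi_{S-y_1y_1\T/J}-\phi_{S-R/J}\big\|_{L^1}\le C\tr(R^2)/J^2 .
\end{equation}
Let $v\triangleq(JS)^{-1/2}y_1$, let $v'$ be an independent copy, and put $Q\triangleq\E vv\T$ and $\tau\triangleq\tr(Q^2)$.
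Then $\|v\|^2\le1/2$ and $\tau\le\min\{1/4,\,4\tr(R^2)/J^2\}$.
For $0\preceq P,P'\preceq I/2$, a Gaussian integral gives
\[
\int\frac{\phi_{I-P}\,\phi_{I-P'}}{\phi_I}=\det(I-PP')^{-1/2}.
\]
Change variables by $S^{-1/2}$ and apply the Cauchy--Schwarz inequality with weight $\phi_I$.
The square of the left side of \eqref{eq:onestep} is at most
\begin{equation}\label{eq:three}
\E\big(1-(v\T v')^2\big)^{-1/2}-2\,\E(1-v\T Qv)^{-1/2}+\det(I-Q^2)^{-1/2}.
\end{equation}
We have $\E(v\T v')^2=\E v\T Qv=\tau$.
Sums of random signs satisfy $\E(b\T v)^4\le3(b\T Qb)^2$ for every $b$.
Using this twice, the second time with Minkowski's inequality in an eigenbasis of $Q$, gives
\[
\E(v\T v')^4\le3\,\E(v\T Qv)^2\le9\tau^2 .
\]
For $0\le t\le1/4$ we have $1+t/2\le(1-t)^{-1/2}\le1+t/2+t^2$.
Also, $\det(I-Q^2)\ge1-\tau$.
The constant and linear terms in \eqref{eq:three} therefore cancel, and what remains is at most $10\tau^2$.
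This proves \eqref{eq:onestep}.

Now let $\Sigma^{(i)}\triangleq\Sigma+J^{-1}\sum_{l\le i}(R-y_ly_l\T)$.
Let $\iota$ be the first $i$ with $\|J^{-1}\sum_{l\le i}y_ly_l\T\|>1/2$, or $\iota=J$ if there is none.
The event $\{i\le\iota\}$ and the matrix $S\triangleq\Sigma^{(i-1)}+R/J$ are determined by $y_1,\dots,y_{i-1}$.
On that event $S\succeq I/2$, and
\[
\Sigma^{(i)}=S-y_iy_i\T/J,\qquad \Sigma^{(i-1)}=S-R/J .
\]
Apply \eqref{eq:onestep} conditionally and sum over $i$ to get $\|\E\phi_{\Sigma^{(\iota)}}-\phi_\Sigma\|_{L^1}\le C\tr(R^2)/J$.
When $\|\hat R\|\le1/2$, we have $\iota=J$ and $\Sigma^{(\iota)}=\Sigma+R-\hat R$.
The lemma follows. \qed

\section{Proof of Theorem~\ref{thm:probe}}\label{app:probe}

The design makes $(J+2)\nu q$ queries of $(2\nu+1)q$ steps each, and the final stage takes $\nu q$ steps.
It therefore fits in $Cn\alpha^2q^2$ steps.

\emph{The ideal terminal state.}
Let $x^\star\triangleq a+(L_0+L_1)w$, where $w$ is the noise of the actual final stage.
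The norms of the blocks of $L_1$ sum to at most $C\alpha$.
Hence $\|R\|\le C\alpha^2$ and $\|y_i\|^2\le Cn\alpha^2\le\lambda J/4$, for $C_1$ large.

Let $Y\triangleq[y_1\ \cdots\ y_J]$.
For unit vectors $v,v'$, the variable $v\T Yv'$ is sub-Gaussian with variance proxy at most $\|R\|$.
A net argument gives $\|Y\|^2\le C\|R\|(n+J)$ with probability at least $1-e^{-n}$.
In that case $\|\hat R\|\le C/C_1+C\alpha^2\le\lambda/2$.

Whenever $\|\hat R\|\le\lambda/2$, we have $\Gamma^2-\hat R\succeq\lambda I/2$.
By \eqref{eq:Gamma}, \eqref{eq:mirror} and \eqref{eq:aim}, the vector $x^\star-\mu$ then has conditional law $\N(0,\Sigma_f+R-\hat R)$ given $Y$.
It is also independent of $\mu$.
Lemma~\ref{lem:sub} yields
\begin{equation}\label{eq:ideal}
\TV(\mathrm{Law}(x^\star),\P_f)\le Cn\alpha^4/J+e^{-n}\le C\alpha^2 .
\end{equation}

\emph{Query errors.}
With probability at least $1-e^{-cn}$, we have $\|\hat R\|\le\lambda/2$, $\|x_0\|\le C\sqrt n$, $\|g_1\|,\|g_2\|\le n$, and $\|w_k\|\le2\sqrt n$ at all steps before the final stage.
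We work on this event, and note that $\|\sigma_i\|\le n$.
By stability, the state has norm at most $n$ at the first query.

In a simulation, a query error acts as an extra disturbance.
By \eqref{eq:block}, the simulated signals have norm at most $Cn\le n^2$ as long as the earlier query errors are at most $n^{-4}$.
Lemma~\ref{lem:query} therefore applies to every query, by induction.
Each product with $L_1$ or $E_2$ is then computed to within $Cn^{-4}$, and $\hat R$ to within $Cn^{-7/2}$.
The matrix square root is Lipschitz in spectral norm on $\{S\succeq\lambda I/4\}$, so $\|\tilde a-a\|\le Cn^{-2}$.

Step~2 is a contraction with ratio at most $\sqrt\alpha$, perturbed by $Cn^{-4}$ per round.
It gives $\|(I+E_2)b-\tilde a\|\le Cn^{-4}$.
The state $x$ at the start of the final stage satisfies $\|E_1^qx\|\le n^{-9}$.
Therefore
\[
\|(I+E_2)b+E_1^qx-a\|\le Cn^{-2}.
\]
The Gaussian vector $(L_0+L_1)w$ in \eqref{eq:final} is independent of $(a,b,x)$.
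Its covariance is at least $W$, because it contains $\xi_{N-1}$ as an independent summand.
By \eqref{eq:pinsker}, the laws of $x_N$ and $x^\star$ are within $Cn^{-2}+e^{-cn}$ in total variation.
Together with \eqref{eq:ideal} and $\alpha^2\ge1/n$, this proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:lower} and \ref{thm:lowerW}}\label{app:lower}

Change coordinates so that $W_0=I$.
This preserves $\err$ and changes norms and energies by bounded factors, which we absorb in the constants.
Fix a constant $K$ with $\P_f(\|x\|>K\sqrt n)\le e^{-n}$.
Fix a design, and draw the plant from a prior.
Each prior below puts mass at least $1-e^{-cn}$ on the neighborhood named in the theorem, which lies in the class by Remark~\ref{rem:reg}.
It therefore suffices to bound $\E[\err]$ from below under the prior.

Let $\F_k$ be generated by $\D$, the seed of the policy, and $x_0,\dots,x_k$.
Then $u_k$ is $\F_k$-measurable, so the posterior of the plant given $\F_k$ is proportional to the prior times the Gaussian densities of the observed transitions.
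Let $\tilde x\sim\P_f$ be independent of everything else.

\subsection{A Testing Lemma}

\begin{lem}\label{lem:test}
Let $p\ge n$ and $s,d>0$.
Let $\chi$ have the law of $\chi^2_p-p$, or the law of $p-\chi^2_p$.
Let $Z(x)$ be a function of $x$, the plant and $\D$, such that $Z(\tilde x)$ has the law of $\chi$.
Suppose that, outside an $\F_N$-measurable event of probability at most $C/n$, one of the following holds:
\begin{itemize}
\item[(1)] $\|x_N\|>K\sqrt n$;
\item[(2)] given $\F_N$, $Z(x_N)$ can be coupled with a copy of $\chi$ so that $Z(x_N)\ge\chi+s-D$, where $D\ge0$ has conditional mean at most $d$.
\end{itemize}
Then $\E[\err]\ge1-(\sqrt{2p}+d)/s-C/n$.
If $d\le cs$, then also $\E[\err]\ge c\min\{1,s/\sqrt p\}-C/n$.
\end{lem}

\begin{proof}
For $r>0$, let $\psi(t)\triangleq\min\{1,t_+/r\}$.
Set $f(x)=1$ if $\|x\|>K\sqrt n$, and $f(x)=\psi(Z(x))$ otherwise.
For each plant and dataset, $f$ takes values in $[0,1]$.
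Since $\psi$ is nondecreasing and $1/r$-Lipschitz,
\[
\E[\err]\ge\E f(x_N)-\E f(\tilde x)\ge\E[\psi(\chi+s)-\psi(\chi)]-d/r-C/n .
\]
For $r=s$, the bracket equals $(1-|\chi|/s)_+$.
Since $\E|\chi|\le\sqrt{2p}$, this gives the first claim, and also the second when $s\ge4\sqrt p$.
When $s<4\sqrt p$, take $r=8\sqrt p$.
The bracket is nonnegative, and it equals $s/r$ on $\{0\le\chi\le4\sqrt p\}$.
This event has probability at least $1/4$ for large $p$, by the central limit theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The posterior.}
Let $B=B_0$ and $W=I$, and let $A-A_0$ have independent $\N(0,1/T)$ entries.
Then $\|A-A_0\|\le3\sqrt{n/T}$ with probability at least $1-e^{-n/2}$.
Given $\D$, the rows of $A$ are independent Gaussian vectors with covariance $\Lambda\triangleq(TI+X_{0,T}X_{0,T}\T)^{-1}$.
We can thus write
\[
A=\bar A+G\Lambda^{1/2},
\]
where $\bar A=\E[A\mid\D]$ and $G$ is a standard Gaussian matrix independent of $\D$.
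Put
\[
v_k\triangleq\Lambda^{1/2}x_k,\qquad \eta_k\triangleq x_{k+1}-\bar Ax_k-Bu_k=Gv_k+\xi_k .
\]
Given $\F_k$, the rows of $G$ are independent Gaussian vectors with covariance $\Pi_k$, and $G$ has mean $\bar G_k$, where
\begin{equation}\label{eq:post}
\Pi_k=\Big(I+\sum_{i<k}v_iv_i\T\Big)^{-1},\qquad \bar G_k=\sum_{i<k}\eta_iv_i\T\,\Pi_k .
\end{equation}

\emph{The statistic.}
Let $Z(x)\triangleq\|G\T x\|^2/\|x\|^2-n$.
Then $Z(\tilde x)$ has the law of $\chi^2_n-n$.
Given $\F_N$, the vector $G\T x_N/\|x_N\|$ has the form $h+\Pi_N^{1/2}\zeta$, where $h\triangleq\bar G_N\T x_N/\|x_N\|$ and $\zeta\sim\N(0,I)$.
For $h\ne0$,
\begin{equation}\label{eq:shift}
Z(x_N)\ge(\|\zeta\|^2-n)+\tfrac12\|h\|^2-D,\qquad D\triangleq\zeta\T(I-\Pi_N)\zeta+\frac{2(h\T\Pi_N^{1/2}\zeta)^2}{\|h\|^2}.
\end{equation}
Here $D\ge0$ and $\E[D\mid\F_N]\le\tr(I-\Pi_N)+2$.
Since $\|\Lambda\|\le1/T$, the energy bound gives, with probability at least $1-C/n$,
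\begin{equation}\label{eq:deficit}
\tr(I-\Pi_N)\le\min\Big\{N,\ \sum_{k<N}\|v_k\|^2\Big\}\le C\kappa .
\end{equation}

\emph{The last step.}
It remains to bound $\|h\|$ from below.
Write $v\triangleq v_{N-1}$ and $\ell\triangleq(1+v\T\Pi_{N-1}v)^{1/2}\ge1$.
Gaussian conditioning gives
\[
x_N=\bar x+\ell\epsilon,\qquad \bar G_N=\bar G_{N-1}+\ell^{-1}\epsilon\,v\T\Pi_{N-1},
\]
where $\bar x$ is $\F_{N-1}$-measurable and $\epsilon\sim\N(0,I)$ is independent of $\F_{N-1}$.
Let $Q$ be the orthogonal projector onto $\mathrm{span}(v_0,\dots,v_{N-2})^\perp$.
By \eqref{eq:post}, $\Pi_{N-1}Q=Q$ and $\bar G_{N-1}Q=0$.
Therefore
\begin{equation}\label{eq:h}
\|h\|\ge\|Qh\|=\frac{\|Qv\|\,|\epsilon\T x_N|}{\ell\,\|x_N\|}.
\end{equation}
We bound the two factors in the numerator.

By Lemma~\ref{lem:id}, $\tr(\Lambda^{-1})\le CnT$ with probability at least $1-e^{-cn}$.
In that case $\tr\Lambda\ge n^2/\tr(\Lambda^{-1})\ge c'n/T$.
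For $N\le c'n/2$, it follows that
\[
\tr(Q\Lambda Q)\ge\tr\Lambda-N/T\ge c'n/(2T).
\]
Given $A$ and $\F_{N-2}$, the vector $Qv$ is Gaussian with covariance $Q\Lambda Q$, because of the disturbance $\xi_{N-2}$.
Its norm is a $T^{-1/2}$-Lipschitz function of $\xi_{N-2}$, with second moment at least $\tr(Q\Lambda Q)$.
By Gaussian concentration, $\|Qv\|^2\ge cn/T$ with probability at least $1-e^{-cn}$.

Next, with probability at least $1-e^{-cn}$,
\[
\frac n2\le\|\epsilon\|^2\le4n,\qquad|\epsilon\T\bar x|\le\frac{\sqrt n\,\|\bar x\|}{4(K+2)} .
\]
If in addition $\|x_N\|\le K\sqrt n$, then $\|\bar x\|\le(K+2)\ell\sqrt n$, and so
\[
\epsilon\T x_N=\ell\|\epsilon\|^2+\epsilon\T\bar x\ge\ell n/4 .
\]
The factor $\ell$ cancels in \eqref{eq:h}, which gives $\|h\|^2\ge2s$ with $s\triangleq c_1n^2/T$ for a constant $c_1>0$.

By \eqref{eq:shift} and \eqref{eq:deficit}, Lemma~\ref{lem:test} applies with this $s$, with $p=n$ and with $d=C\kappa+2$.
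In its first conclusion, the term $C/n$ is absorbed because $T\ge n$.
If $(1+\kappa)T\le cn^2$ with $c$ small, then $d/s$ is small and $s\ge1$.
The second conclusion then applies, and again absorbs $C/n$. \qed

\subsection{Proof of Theorem~\ref{thm:lowerW}}

Let $\Theta=\Theta_0$, so that all past disturbances are observed.
Let $W^{-1}$ be Wishart with $T$ degrees of freedom and scale matrix $I/T$.
Then $\|W-I\|\le C\sqrt{n/T}$ with probability at least $1-e^{-cn}$.
Define
\[
\Psi\triangleq TI+\Xi_{0,T}\Xi_{0,T}\T,\qquad \Psi_N\triangleq\Psi+\sum_{k<N}\xi_k\xi_k\T .
\]
By conjugacy, $W^{-1}$ is Wishart with parameters $(2T,\Psi^{-1})$ given $\D$, and with parameters $(2T+N,\Psi_N^{-1})$ given $\F_N$.
Let
\[
Z(x)\triangleq2T-\frac{x\T W^{-1}x}{x\T\Psi^{-1}x},\qquad \rho\triangleq\frac{x_N\T\Psi_N^{-1}x_N}{x_N\T\Psi^{-1}x_N}.
\]
Then $Z(\tilde x)$ has the law of $2T-\chi^2_{2T}$.
Given $\F_N$, $Z(x_N)$ has the law of $2T-\rho\,(\chi^2_{2T}+\chi^2_N)$, with independent summands.

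Write $\xi\triangleq\xi_{N-1}$ and $x_N=\bar x+\xi$.
Since $\Psi_N\succeq\Psi+\xi\xi\T$, the Sherman--Morrison formula gives
\[
1-\rho\ge\frac{(\xi\T\Psi^{-1}x_N)^2}{(1+\xi\T\Psi^{-1}\xi)\,x_N\T\Psi^{-1}x_N}.
\]
Given $W$ and $\F_{N-1}$, we have $\xi\sim\N(0,W)$.
Fix a small constant $\delta>0$.
With probability at least $1-e^{-cn}$,
\[
TI\preceq\Psi\preceq CTI,\qquad n/4\le\|\xi\|^2\le4n,\qquad|\xi\T\Psi^{-1}\bar x|\le\delta\sqrt n\,\|\bar x\|/T .
\]
If in addition $\|x_N\|\le K\sqrt n$, then $\|\bar x\|\le(K+2)\sqrt n$.
For $\delta$ small, it follows that $\xi\T\Psi^{-1}x_N\ge cn/T$, while the denominator above is at most $Cn/T$.
Hence $\rho\le1-c_2n/T$ for a constant $c_2>0$, and
\[
2T-\rho\,(\chi^2_{2T}+\chi^2_N)\ge(2T-\chi^2_{2T})+c_2n-D,\qquad D\triangleq\chi^2_N+c_2n\,\mathbf 1\{\chi^2_{2T}<T\}.
\]
Here $\E D\le N+1$.
Apply Lemma~\ref{lem:test} with $p=2T$, $s=c_2n$ and $d=N+1$.
The terms $C/n$ are absorbed because $1\le T\le n^3$. \qed

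\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

In this proof, constants may depend on $N$.
We use the prior and the notation from the proof of Theorem~\ref{thm:lower}, with the statistic
\[
Z(x)\triangleq\frac{x\T G\Lambda^{-1/2}x}{\|x\|\,\|\Lambda^{-1/2}x\|}.
\]
Then $Z(\tilde x)\sim\N(0,1)$.
Given $\F_N$, $Z(x_N)$ is Gaussian with variance at most $1$.
Let $Y\triangleq[v_0\ \cdots\ v_{N-1}]$.
By \eqref{eq:post}, the conditional mean of the numerator is
\begin{equation}\label{eq:num}
x_N\T\,[\eta_0\ \cdots\ \eta_{N-1}]\,(I+Y\T Y)^{-1}\,[x_0\ \cdots\ x_{N-1}]\T x_N .
\end{equation}

Let $\delta>0$ be a small constant and let $T\ge n/\delta^2$.
Suppose that the effort is at most $\delta^2n/8$ on every plant in \eqref{eq:example}.
By Markov's inequality, Lemma~\ref{lem:id} and Gaussian concentration, the following hold together with probability at least $7/8-o(1)$ as $n\to\infty$:
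\[
\|u_k\|\le\delta\sqrt n,\quad \|x_0\|,\|\xi_k\|\le2\sqrt n,\quad \|A-A_0\|\le3\delta,\quad\|G\|\le3\sqrt n,\quad\|\Lambda^{-1}\|\le CT .
\]
Define $x^\circ_0=x_0$ and $x^\circ_{k+1}=\frac12x^\circ_k+\xi_k$.
On the event above,
\[
\|x_k-x_k^\circ\|\le C\delta\sqrt n,\qquad\|\eta_k-\xi_k\|\le C\delta\sqrt n,\qquad\|Y\T Y\|\le C\delta^2 .
\]
So \eqref{eq:num} is within $C\delta n^2$ of $\sum_{k<N}(\xi_k\T x_N^\circ)\big((x_k^\circ)\T x_N^\circ\big)$.
The coordinates of $(x^\circ,\xi)$ are independent and identically distributed.
By the law of large numbers, this sum divided by $n^2$ converges in probability to
\[
\sum_{k<N}2^{-(N-1-k)}\cdot\tfrac43\,2^{-(N-k)}\ge\tfrac23 .
\]
The denominator of $Z(x_N)$ is at most $Cn\sqrt T$.
Choose $\delta$ small, $n$ large and $T\le c_Nn^2$.
Then, with probability at least $3/4$, the conditional mean of $Z(x_N)$ is at least $cn/\sqrt T\ge4$.
The test $\{Z>2\}$ gives $\E[\err]\ge0.75\cdot0.97-0.03>2/3$ under the prior.
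The prior puts mass at least $1-e^{-n/2}$ on \eqref{eq:example}, so $\E[\err]>1/2$ on one of these plants.
This contradicts the hypothesis. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

Take $\alpha=C\sqrt{n/T}$ from Lemma~\ref{lem:id}.
The failure event of that lemma adds at most $e^{-n}$ to the risk, which is negligible for $T\le n^3$.
For all $Cn\le T\le n^3$, Theorem~\ref{thm:insens} gives a design of energy $CnN$ with
\begin{equation}\label{eq:upper}
\cR(\Pk)\le Cn^{3/2}/T,\qquad \cR(\Pu)\le Cn/\sqrt T ,
\end{equation}
where the second bound uses $\|W-\hat W\|_{\rm F}\le\sqrt n\,\alpha$.
Since $(1+\kappa)T=T+\min\{NT,\cE\}$, Theorem~\ref{thm:lower} gives the lower bound in i).
Theorem~\ref{thm:lowerW} gives the lower bound in iii), because an energy constraint can only increase the risk.
For $Cn\le T\le n^2$ we have $q\le C\log n/\log(T/n)$, so ii) follows from Theorem~\ref{thm:probe}.

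For the corollary, \eqref{eq:upper} gives all the upper bounds except the one for known covariance, unlimited energy and $N\ge\sqrt n$.
In that case take $T=\lceil C\beta^{-2}n^2/N\rceil$.
Then $n^{1+\beta}\le T\le n^2$, and ii) gives $\cR(\Pk)\le Cn^{-\beta}\le\varepsilon$.

Finally, $\cR$ is nonincreasing in $T$, because a design may discard data.
Let $T$ be a small constant times the relevant entry of the table.
Then $T\ge Cn$ for large $n$.
The first inequality of Theorem~\ref{thm:lower} or of Theorem~\ref{thm:lowerW} gives $\cR>1/2\ge\varepsilon$, which proves the lower bounds. \qed

\end{document}
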